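\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Price of Operator Norm Assumptions in\\ Variance Reduced Prox-Linear Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
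We determine how many Jacobian evaluations are needed to find an $\epsilon$-stationary point of $f(g(x))+h(x)$ when $g$ is an expectation or an average of $N$ smooth mappings whose Jacobians are controlled only in operator norm. If the range dimension $m$ is unrestricted, the answer for small $\epsilon$ is $\widetilde\Theta(\epsilon^{-2})$ for expectations and $\widetilde\Theta(N^{2/3}\epsilon^{-1})$ for finite averages. Thus mini-batching and SVRG are optimal up to logarithms, and no randomized method attains the rates $\epsilon^{-3/2}$ and $N^{1/2}\epsilon^{-1}$ available under Frobenius norm bounds. For every fixed $m\ge2$, under independent sampling and mean-square bounds, the answer is $\epsilon^{-3/2}\min\{\log m,\epsilon^{-1/2}\}$ up to a factor polynomial in $\log\log m$. The lower bounds come from an objective that detects which samples a method has used and makes them useless for its next step.
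\end{abstract}

\section{Introduction}
We study the oracle complexity of the convex-composite problem
\begin{equation}\label{eq:main}
\min_{x\in\R^n}\ \Phi(x):=f(g(x))+h(x),\qquad g(x)=\E_{\xi\sim D}[g_\xi(x)],
\end{equation}
with $f$ and $h$ convex and each $g_\xi\colon\R^n\to\R^m$ smooth. In the \emph{finite average case}, $D$ is uniform on $\{1,\dots,N\}$. Two standard applications have a large range dimension $m$.
\begin{itemize}
\item {\bf Expectation Constraints.} With $f(y_0,y)=y_0+\|y_+\|$, problem~\eqref{eq:main} is a penalty formulation of a nonlinear program with $m-1$ constraints. Our hard instances have this form.
\item {\bf Stochastic Equations.} With $f=\|\cdot\|$, it measures the residual of a system of $m$ equations. If $g_\xi$ is the gradient of a loss, then $g_\xi'$ is its Hessian, which the usual smoothness conditions control in operator norm.
\end{itemize}
In both, a Frobenius norm bound on the Jacobians can exceed the operator norm bound by a factor of $\sqrt{\min\{m,n\}}$. We ask how much variance reduction is possible when only the latter is assumed.

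\medskip\noindent{\bf Variance Reduction.}
Write $g'_{\mathcal B}$ for the average of $g'_\xi$ over a fresh batch $\mathcal B$. Three estimates of $g'(x_k)$ are in common use:
\begin{align}
\widetilde J_k&=g'_{\mathcal B}(x_k),\tag{MB}\label{eq:mb}\\
\widetilde J_k&=g'(\bar x)+g'_{\mathcal B}(x_k)-g'_{\mathcal B}(\bar x),\tag{SVRG}\label{eq:svrg}\\
\widetilde J_k&=\widetilde J_{k-1}+g'_{\mathcal B}(x_k)-g'_{\mathcal B}(x_{k-1}).\tag{SARAH}\label{eq:sarah}
\end{align}
Every $\tau$ steps, the second~\cite{JZ} resets $\bar x$ to the current iterate and the third~\cite{SARAH,SPIDER} restarts from a large batch. Only the third carries a sampling error from one step to the next. In smooth nonconvex minimization it is polynomially faster than the other two.

\medskip\noindent{\bf Prox-linear Methods.}
For $M>0$, the prox-linear step and the generalized gradient are (see~\cite{DP})
\begin{equation}\label{eq:step}
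x_+=\operatorname*{argmin}_w\Big\{f\big(g(x)+g'(x)(w-x)\big)+h(w)+\tfrac M2\|w-x\|^2\Big\},\qquad \cG_M(x)=M(x-x_+).
\end{equation}
A point is \emph{$\epsilon$-stationary} if $\|\cG_M(x)\|^2\le\epsilon$. Stochastic prox-linear methods substitute estimates for $g(x)$ and $g'(x)$ in this step.

\medskip\noindent{\bf Our Contributions.}
We prove nearly matching upper and lower bounds on the number of Jacobian evaluations. The lower bounds hold for all randomized methods, with any number of evaluations of $g_\xi$ that does not grow with $n$.
\begin{itemize}
\item {\bf The Dimension-Free Complexity.} Under operator norm bounds, the optimal rates are $\widetilde\Theta(\epsilon^{-2})$ for expectations and $\widetilde\Theta(N^{2/3}\epsilon^{-1})$ for finite averages (Theorem~\ref{thm:free}). They are attained by \eqref{eq:mb} and \eqref{eq:svrg}. So the choice of matrix norm changes the exponents, and for expectations no Jacobian variance reduction gains more than a polylogarithmic factor.
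\item {\bf The Price of the Range Dimension.} Matrix concentration gives \eqref{eq:sarah} the rate $\epsilon^{-3/2}\log m$. Under independent sampling and mean-square bounds, this factor $\log m$ is necessary, up to powers of $\log\log m$, until mini-batching takes over (Theorem~\ref{thm:fixed}).
\item {\bf Convergence Without Matrix Concentration.} The prox-linear method needs its Jacobian estimate to be accurate along only two vectors per step, both fixed before sampling (Theorem~\ref{thm:upper}). This gives the dimension-free upper bounds.
\end{itemize}

\noindent{\bf Outline.}
After reviewing related work, we fix the assumptions and oracle models in Section~\ref{sec:prelim}. Section~\ref{sec:main} states the results and Section~\ref{sec:analysis} proves them.

\subsection{Related Work}
Zhang and Xiao~\cite{ZX} stated a Jacobian complexity of $O(\epsilon^{-3/2})$ for expectations, as did Tran-Dinh, Pham and Nguyen~\cite{TPN} for a related stationarity measure. Both papers state their assumptions in operator norm. Wu and Grimmer~\cite{WG}, whose work is our starting point, observed that these proofs use a variance identity that requires the Frobenius norm. Under operator norm bounds they obtained the rates $\epsilon^{-5/3}$ and $N+N^{2/3}\epsilon^{-1}$, multiplied by logarithms that include $\log(m+n)$. This left open whether a better proof or a better method could recover the dimension-free rate $\epsilon^{-3/2}$. Corollary~\ref{cor:unit} shows that neither can.

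For smooth minimization ($m=1$), the optimal rates are $\epsilon^{-3/2}$~\cite{ACD} and $N^{1/2}\epsilon^{-1}$~\cite{SPIDER}. The latter was recently shown to be optimal for individually smooth components as well~\cite{PTJ}. There the $N^{2/3}$ rate of SVRG~\cite{AH,Reddi} is suboptimal. The $\epsilon^{-2}$ lower bound of~\cite{ACD} uses components without a bounded mean-square smoothness constant, so it does not apply here.

Several of our ideas have precedents. Hardt and Ullman~\cite{HU} and Steinke and Ullman~\cite{SU} use fingerprinting codes to identify and disable the samples of a statistical estimator. In stochastic convex optimization, coordinates indexed by sets of samples go back to~\cite{SSSS}, and objectives that steer iterates according to the sample appear in~\cite{ACKL,SSK}. We need the tracing to be done by one fixed smooth function, against every method, although the method sees that function's gradient. Random rotations, radial retractions and smooth switches are taken from~\cite{WS,CDHS,ACD}. Measuring progress at an auxiliary proximal point, as our upper bound does, follows the approach of~\cite{DD}.

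\section{Preliminaries}\label{sec:prelim}
We write $[P]=\{1,\dots,P\}$, $\|\cdot\|$ for Euclidean norms, and $y_+$ for the positive part of a vector $y$ in the range of $g$. The letter $C$ denotes universal constants that may change between occurrences.

Throughout, $f$ is convex and $l_f$-Lipschitz, $h$ is closed, convex and proper, $g'=\E g'_\xi$, and the initial point satisfies $\Phi(x_0)-\inf\Phi\le\Delta_\Phi$. In the expectation case, $\E\|g_\xi(x)-g(x)\|^2\le\sigma_g^2<\infty$ for all $x$.

\begin{assumption}[Mean-square bounds]\label{ass:ms}
For all $x,x'$,
\[
\E\|g_\xi'(x)-g'(x)\|_\op^2\le\sigma^2,\qquad \E\|g'_\xi(x)-g'_\xi(x')\|_\op^2\le L^2\|x-x'\|^2.
\]
\end{assumption}
\begin{assumption}[Uniform bounds]\label{ass:unif}
The same inequalities hold for every $\xi$, without expectations.
\end{assumption}
The second is the form used in~\cite{WG}. For finite averages we allow $\sigma=\infty$. Either assumption makes $g'$ $L$-Lipschitz, so
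\begin{equation}\label{eq:model}
\big|f(g(w))-f\big(g(x)+g'(x)(w-x)\big)\big|\le\tfrac{l_fL}{2}\|w-x\|^2.
\end{equation}
We fix $M=6l_fL$, although the lower bounds hold for every $M\ge l_fL$. All rates are expressed through
\[
T=\frac{l_fL\Delta_\Phi}{\epsilon}\qquad\text{and}\qquad s=\frac{l_f\sigma}{\sqrt\epsilon}.
\]

\subsection{Oracle Models}
A method knows $f$, $h$, $D$ and the constants above, and may be adaptive and randomized. A \emph{value query} chooses $\xi$ and $x$ and receives $g_\xi(x)$. We consider two kinds of \emph{Jacobian query}.
\begin{itemize}
\item In the \emph{unrestricted model}, the method chooses $\xi$ and $x$ and receives the matrix $g'_\xi(x)$.
\item In the \emph{sampling model}, the method chooses two points $x,x'$. Then a fresh $\xi\sim D$ is drawn, and the method receives $\xi$, $g'_\xi(x)$ and $g'_\xi(x')$.
\end{itemize}
The \emph{Jacobian complexity} of a class of problems is the least budget of Jacobian queries with which some method outputs an $\epsilon$-stationary point with probability at least $2/3$ on every problem in the class. The dimension $n$ is always unrestricted. The budget of value queries may be any finite function of $\epsilon$, $m$, $N$ and the constants above, but may not depend on $n$. Without this restriction, finite differences could replace all Jacobian queries.

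\subsection{A General Stochastic Prox-Linear Method}
Our upper bounds use the iteration
\begin{equation}\label{eq:alg}
x_{k+1}=\operatorname*{argmin}_w\Big\{f\big(\widetilde g_k+\widetilde J_k(w-x_k)\big)+h(w)+\tfrac M2\|w-x_k\|^2\Big\},\qquad k=0,\dots,K-1,
\end{equation}
and output one of $x_0,\dots,x_{K-1}$ uniformly at random. Let $e_k=\widetilde g_k-g(x_k)$ and $E_k=\widetilde J_k-g'(x_k)$. The following condition does not require $\|E_k\|_\op$ to be small.

\begin{assumption}[Directional estimation errors]\label{ass:dir}
The sum $\mathcal P=\sum_{k<K}\E\|x_{k+1}-x_k\|^2$ is finite. For all unit vectors $v_k\in\R^n$ and $w_k\in\R^m$ that are functions of $x_k$,
\[
\max\Big\{\sum_{k<K}\E\|E_kv_k\|^2,\ \sum_{k<K}\E\|E_k^\top w_k\|^2,\ L\sum_{k<K}\E\|e_k\|\Big\}\le10^{-3}\Big(\frac{K\epsilon}{l_f^2}+L^2\mathcal P\Big).
\]
\end{assumption}

\section{Main Results}\label{sec:main}
Our main theorem places no restriction on $m$.

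\begin{theorem}\label{thm:free}
There is a universal constant $C$ with the following property. Let $Q=s^2$ in the expectation case and $Q=\min\{s^2,N^{2/3}\}$ in the finite average case. If $Q\ge C$ and $T\ge\sqrt Q$, then under either Assumption~\ref{ass:ms} or Assumption~\ref{ass:unif}, the Jacobian complexity in the unrestricted model lies between
\[
\frac{TQ}{\log^CQ}\qquad\text{and}\qquad C\,TQ.
\]
The lower bound holds already with $h=0$ and $\log_2m\le Q^{3/2}$.
\end{theorem}

For fixed constants and $N$ above a universal threshold, the hypotheses hold for all small $\epsilon$. The next theorem describes the transition between small and large range dimensions.

\begin{theorem}\label{thm:fixed}
There is a universal constant $C$ with the following property. Fix $m\ge2$, suppose $T\ge s\ge C$, and let $\ell=\min\{\log_2m,s\}$. In the expectation case under Assumption~\ref{ass:ms}, the Jacobian complexity in the sampling model lies between
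\[
\frac{Ts\ell}{\log^C(3\ell)}\qquad\text{and}\qquad C\,Ts\ell.
\]
\end{theorem}

Both upper bounds follow from one convergence theorem.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:ms} and~\ref{ass:dir}, if $K\ge200T$, then the iterates~\eqref{eq:alg} satisfy $\frac1K\sum_{k<K}\E\|\cG_M(x_k)\|^2\le\epsilon/4$.
\end{theorem}

\subsection{Corollaries for Variance Reduction Schemes}
\begin{corollary}[Algorithmic guarantees]\label{cor:alg}
Let Assumption~\ref{ass:ms} hold and $T,s\ge1$. With suitable batch sizes, method~\eqref{eq:alg} outputs an $\epsilon$-stationary point with probability at least $3/4$, using
\begin{itemize}
\item[(i)] $O(Ts^2)$ Jacobians with \eqref{eq:mb};
\item[(ii)] $O(N+TN^{2/3})$ Jacobians with \eqref{eq:svrg}, for finite averages;
\item[(iii)] $O((s^2+Ts)\log(2m))$ Jacobians with \eqref{eq:sarah}, or $O((N+T\sqrt N)\log(2m))$ for finite averages.
\end{itemize}
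If Assumption~\ref{ass:ms} holds in the Frobenius norm, the factor $\log(2m)$ can be dropped.
\end{corollary}

Part (iii) is a routine use of matrix martingale bounds, included for comparison. Earlier analyses also assume bounds on the values $g_\xi$, and these do not help.

\begin{corollary}[All constants equal to one]\label{cor:unit}
Consider expectation problems satisfying Assumption~\ref{ass:unif} with $l_f=L=\sigma=\Delta_\Phi=1$, in which every $g_\xi$ is $1$-Lipschitz and $\|g_\xi(x)-g(x)\|\le1$ for all $\xi,x$. For small $\epsilon$, their Jacobian complexity in the unrestricted model is at least $\epsilon^{-2}/\log^C(1/\epsilon)$.
\end{corollary}

In particular, the $O(\epsilon^{-3/2})$ bound of~\cite{ZX} cannot hold with constants that depend only on operator norm parameters. The dependence on dimension also cannot be removed from the $\epsilon^{-5/3}$ bound of~\cite{WG}.

\begin{remark}
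By Corollary~\ref{cor:alg}(iii), a polynomial gap between the two norms requires an exponentially large $m$. Theorem~\ref{thm:fixed} gives the loss for moderate $m$. We do not determine the exact dependence on $m$ under uniform bounds or in the unrestricted model, and we make no attempt to reduce $n$.
\end{remark}

\section{Analysis}\label{sec:analysis}
Under operator norm bounds, a batch estimates $g'(x)^\top y$ well for any multiplier $y$ fixed in advance. Section~\ref{sec:upper} derives the upper bounds from this fact.

The same batch can be useless for a multiplier that depends on it, and the lower bounds force this to happen. The hard instance has one constraint for each set $B$ of samples, and the samples in $B$ carry no information on how to satisfy it. A method must therefore combine many samples from outside $B$, which leaves a faint trace of them in its iterate. The objective amplifies this trace by tensor squaring and reads off the samples (Sections~\ref{sec:trace} and~\ref{sec:relay}). It then activates the constraint of the enlarged set (Section~\ref{sec:room}). The main difficulty is to do this without the gradient revealing samples that the method has not queried. Sections~\ref{sec:embed} and~\ref{sec:final} hide the construction by random rotations and count queries.

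\subsection{Proofs of the Upper Bounds}\label{sec:upper}
\begin{lemma}\label{lem:perturb}
Let $x+d$ be the exact step~\eqref{eq:step}, and let $y\in\partial f(g(x)+g'(x)d)$ satisfy $-g'(x)^\top y-Md\in\partial h(x+d)$. Let $x+d+r$ be the step computed from $g(x)+e$ and $g'(x)+E$. Then
\[
M\|r\|^2\le4l_f\|e+Ed\|+\|E^\top y\|^2/M.
\]
\end{lemma}
\begin{proof}
Put $J=g'(x)$ and $\widetilde J=J+E$, and let $\widetilde y$ be a multiplier for the perturbed step. Monotonicity of $\partial f$ and $\partial h$ gives
\[
\ip{\widetilde y-y}{e+Ed+\widetilde Jr}\ge0,\qquad \ip{J^\top y-\widetilde J^\top\widetilde y-Mr}{r}\ge0.
\]
Their sum is $M\|r\|^2\le\ip{\widetilde y-y}{e+Ed}-\ip{E^\top y}{r}$. Now use $\|\widetilde y-y\|\le2l_f$ and Young's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $x_{k+1}=x_k+d_k+r_k$ as in Lemma~\ref{lem:perturb}, with $y_k$ the multiplier of least norm. By~\eqref{eq:model} and the optimality of $d_k$, every $w$ satisfies
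\[
\Phi(x_k+d_k)+\tfrac52l_fL\|d_k\|^2\le\Phi(w)+\tfrac72l_fL\|w-x_k\|^2.
\]
Take $w=x_0$ for $k=0$ and $w=x_{k-1}+d_{k-1}=x_k-r_{k-1}$ otherwise. With $\mathsf D=\sum_{k<K}\E\|d_k\|^2$ and $\mathsf R=\sum_{k<K}\E\|r_k\|^2$, telescoping gives
\begin{equation}\label{eq:tele}
\mathsf D\le\frac{2\Delta_\Phi}{5l_fL}+\frac75\mathsf R.
\end{equation}
Let $v_k,w_k$ be unit vectors along $d_k,y_k$. They are functions of $x_k$. Lemma~\ref{lem:perturb} and Young's inequality give
\begin{equation}\label{eq:rk}
\|r_k\|^2\le\frac14\|d_k\|^2+\frac{24L\|e_k\|+16\|E_kv_k\|^2+\|E_k^\top w_k\|^2}{36L^2}.
\end{equation}
Since $\mathcal P<\infty$, this shows that $\mathsf D$ and $\mathsf R$ are finite. Assumption~\ref{ass:dir} and $\mathcal P\le2\mathsf D+2\mathsf R$ then yield $\mathsf R\le0.26\,\mathsf D+0.05K\epsilon/M^2$. Substituting into~\eqref{eq:tele} gives $M^2\mathsf D/K\le(23T/K+0.12)\epsilon\le\epsilon/4$.
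\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alg} and of the upper bounds in Theorems~\ref{thm:free} and~\ref{thm:fixed}]
Take $K=\lceil200T\rceil$. Compute $\widetilde g_k$ exactly for finite averages, and otherwise from a batch of size $1+\lceil10^6(l_f^2L\sigma_g/\epsilon)^2\rceil$. For each estimator below, $\mathcal P<\infty$ follows by induction on $k$ from~\eqref{eq:rk} and the telescoped descent inequality. By Theorem~\ref{thm:upper} and Markov's inequality, it remains to check the two conditions on $E_k$.

For \eqref{eq:mb}, both $\E\|E_kv_k\|^2$ and $\E\|E_k^\top w_k\|^2$ are at most $\sigma^2/|\mathcal B|$, so $|\mathcal B|=\lceil10^3s^2\rceil$ suffices. For \eqref{eq:svrg}, both are at most $L^2\E\|x_k-\bar x\|^2/|\mathcal B|$, and these bounds sum to at most $L^2\tau^2\mathcal P/|\mathcal B|$. Take $\tau=\lceil N^{1/3}\rceil$ and $|\mathcal B|=10^3\tau^2$.

For \eqref{eq:sarah}, we use the following inequality from~\cite{JN}: any $m\times n$ matrix martingale differences $Z_i$ satisfy $\E\|\sum_iZ_i\|_\op^2\le C\log(2m)\sum_i\E\|Z_i\|_\op^2$. With restart batch $\mathcal B_0$, it gives
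\[
\sum_{k<K}\E\|E_k\|_\op^2\le C\log(2m)\Big(\frac{K\sigma^2}{|\mathcal B_0|}+\frac{\tau L^2\mathcal P}{|\mathcal B|}\Big).
\]
Take $|\mathcal B|=\lceil C\tau\log(2m)\rceil$. Then either take $\tau=\lceil s\rceil$ and $|\mathcal B_0|=\lceil Cs^2\log(2m)\rceil$, or take $\tau=\lceil\sqrt N\rceil$ and restart exactly. In the Frobenius norm, orthogonality of martingale differences replaces the cited inequality.

The upper bounds in the two theorems follow by choosing the best estimator, since their hypotheses on $T$ absorb the additive terms.
\end{proof}

\subsection{Tracing Samples}\label{sec:trace}
For the rest of the paper, fix integers $b,P\ge1$. Let $W=2^H$ be the least power of two with $W\ge64(bP)^3$, and set
\[
\eta=P/\sqrt W,\qquad\kappa=c_0/H,\qquad\delta=\kappa^6.
\]
Here $c_0>0$ is a sufficiently small universal constant. The constants $C$ in Sections~\ref{sec:trace}--\ref{sec:room} do not depend on it. A direction is \emph{feasible} if small positive steps along it stay in the convex set under discussion. All directional derivatives are one-sided.

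Let $e_0,\dots,e_P$ be orthonormal and put $a_i=(e_0+e_i)/\sqrt2$ for $i\in[P]$. For a word $\omega\in[P]^k$, let $a_\omega=a_{\omega_1}\otimes\dots\otimes a_{\omega_k}$. These are linearly independent unit vectors with nonnegative inner products. For $I\subseteq[P]$, let $\cC_I^k$ be the cone generated by $\{a_\omega:\omega\in I^k\}$, and let $\Pi_I$ be the orthogonal projection onto its span.

For $j\notin I$ we have $\Pi_Ia_j=\frac1{|I|+1}\sum_{i\in I}a_i$, and $\Pi_I$ acts on tensors factor by factor. This has the following consequence.
\begin{quote}
$(\ast)$\quad If $\omega\notin I^k$, then $\Pi_Ia_\omega$ is a nonnegative combination, with coefficients summing to at most $1-1/P$, of vectors $a_{\omega'}$ with $\omega'\in I^k$. Each such $\omega'$ agrees with $\omega$ wherever $\omega$ has a letter of $I$.
\end{quote}
Let $\mathcal T_i$ be the cone generated by those $a_\omega$, $\omega\in[P]^W$, in which $i$ occurs at least $W/P$ times. For $\pi\in\R^P_+$ define
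\[
\Psi(u,\pi)=\min\Big\{\Big\|u-\sum_iu_i\Big\|:\ u_i\in\mathcal T_i,\ \|u_i\|\le\pi_i\Big\}+\eta\sum_i\pi_i.
\]
This function is nonnegative, jointly convex, positively homogeneous and Lipschitz, with constant one in $u$. Since $\eta\sqrt P\le1/8$, it is at most $3$ when $\|u\|,\|\pi\|\le2$. We write $\pi_I$ for $\pi$ with the entries outside $I$ set to zero, and regard $\R^I$ as a subspace of $\R^P$.

\begin{lemma}\label{lem:trace}
(a) For every $I$, $\Psi(\Pi_Iu,\pi_I)\le\Psi(u,\pi)$.

(b) Let $u\in\cC_I^W$ with $1\le\|u\|\le2$, and let $\pi^0,\dots,\pi^{H-1}\in\R^I_+$ have norm at most one. Then there are $l$ and $\pi'\in\R^I_+$ with $\|\pi'\|\le2$ and
$\Psi(u,2^{-l}\pi')^2\le\Psi(u,2^{-l}\pi^l)^2-\frac1{2H}$.
\end{lemma}
\begin{proof}
(a) We first show that $\|\Pi_Iv\|\le\eta\|v\|$ whenever $v\in\mathcal T_j$ and $j\notin I$. Write $v=\sum\alpha_\omega a_\omega$ over the generators of $\mathcal T_j$, with $\alpha\ge0$. Let $\tilde a_\omega$ be $a_\omega$ with the coordinate $e_j$ deleted in every factor, and put
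\[
\tilde v=\sum_\omega\alpha_\omega\tilde a_\omega,\qquad\tilde v_t=\sum_{\omega:\,\omega_t=j}\alpha_\omega\tilde a_\omega.
\]
Deletion is the orthogonal projection onto a space containing $\cC_I^W$, so $\|\Pi_Iv\|\le\|\tilde v\|$. If $\omega$ and $\omega'$ both have the letter $j$ at exactly $k$ common positions, then $\ip{a_\omega}{a_{\omega'}}=2^k\ip{\tilde a_\omega}{\tilde a_{\omega'}}\ge k\ip{\tilde a_\omega}{\tilde a_{\omega'}}$. All these inner products are nonnegative, so
\[
\|v\|^2\ge\sum_{t=1}^W\|\tilde v_t\|^2\ge\frac1W\Big\|\sum_t\tilde v_t\Big\|^2\ge\frac1W\Big(\frac WP\Big)^2\|\tilde v\|^2=\eta^{-2}\|\tilde v\|^2.
\]
Now let $(u_i)$ attain the minimum in $\Psi(u,\pi)$. For $i\in I$, $(\ast)$ gives $\Pi_Iu_i\in\mathcal T_i$, and $\|\Pi_Iu_i\|\le\pi_i$. Part (a) follows from
\[
\Big\|\Pi_Iu-\sum_{i\in I}\Pi_Iu_i\Big\|\le\Big\|u-\sum_iu_i\Big\|+\eta\sum_{j\notin I}\pi_j.
\]

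(b) Let $\phi(r)=\min\{\Psi(u,\pi)^2:\pi\in\R_+^I,\ \|\pi\|\le r\}$. Assigning each word to one of its most frequent letters gives $u=\sum_{i\in I}u_i$ with $u_i\in\mathcal T_i$ and $\sum_i\|u_i\|^2\le\|u\|^2\le4$. Hence $\phi(2)\le(2\eta\sqrt P)^2\le1/16$. The triangle inequality gives $\phi(2^{1-H})\ge(1-2\sqrt P/W)^2\ge9/16$. So $\phi(2^{-l})-\phi(2^{1-l})\ge1/(2H)$ for some $l\in\{0,\dots,H-1\}$.
\end{proof}

\subsection{Recording Many Samples at Once}\label{sec:relay}
The set of \emph{samples} is $\Xi=[b]\times[P]$, and $(c,i)$ belongs to \emph{class} $c$. A \emph{label} is a set $B\subseteq\Xi$ with $|B|<|\Xi|/2$. For a label $B$, put
\[
I_c=I_c(B)=\{i:(c,i)\notin B\},\qquad\mathcal A=(\Xi\setminus B)\times\{0,\dots,H-1\},\qquad\nu_j=\tfrac12\big(2^{11}/\sqrt b\big)^{2^j}.
\]
Note that $\nu_{j+1}=2\nu_j^2$. Let $\Omega_B$ be the compact convex set of all $X=(u,\pi,v)$ with blocks
\[
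u_c^j\in\cC_{I_c}^{2^j},\qquad\pi_c^l\in\R_+^{I_c},\qquad v^j\in[0,\nu_j]^{\mathcal A^{2^j}}\qquad(c\in[b],\ 0\le j\le H,\ 0\le l<H),
\]
each of norm at most $2$.

\emph{Tuples indexed by classes always carry the averaged inner product} $\ip{z}{z'}=\frac1b\sum_c\ip{z_c}{z'_c}$. So $\Omega_B$ has radius at most $C\sqrt H$, and the vector $\hat\pi\in\R^{\mathcal A}$ with entries $\pi_c^l(i)/\sqrt b$ is an isometric copy of $\pi$. Define
\begin{align*}
\cS_B(X)&=-\frac{\kappa^2}b\sum_c\sum_{j<H}\ip{u_c^{j+1}}{u_c^j\otimes u_c^j}-\kappa^4\ip{v^0}{\hat\pi}-\kappa^4\sum_{j<H}\ip{v^{j+1}}{v^j\otimes v^j},\\
\cN_B(X)&=\frac{\kappa^3}b\sum_c\sum_{l<H}\Psi(u_c^H,2^{-l}\pi_c^l)^2.
\end{align*}
The polynomial $\cS_B$ vanishes with its gradient at $0$. Its Hessian has norm at most $C\kappa^2$ on $\Omega_B$, because each block appears in at most two terms. The function $\cN_B$ is convex and positively homogeneous of degree two.

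Call a word in $\mathcal A^W$ \emph{rich} if it involves at least $b'=\lceil2^{-23}b/H\rceil$ distinct samples.

\begin{lemma}\label{lem:relay}
Let $X\in\Omega_B$. Let $\zeta=(\zeta_c)$ satisfy $\zeta_c\in\cC^1_{I_c}$, $\|\zeta_c\|\le16$ and $\|\zeta\|\ge1/6$.

(a) If $\|v^H\|<1$, then $\cS_B+\cN_B-\kappa^2\ip{u^0}{\zeta}$ has derivative at most $-2^{-8}\kappa^4$ at $X$ along some feasible direction of norm at most $3$.

(b) If $\|v^H\|\ge1$, then the squared entries of $v^H$ at rich words sum to at least $3/4$.
\end{lemma}
\begin{proof}
(a) At least $2^{-14}b$ classes have $\|\zeta_c\|\ge1/12$, since $(1/36-1/144)/16^2\ge2^{-14}$. Call a class \emph{done} if $\|\pi_c^l\|\ge1$ for some $l$.

Suppose first that fewer than $2^{-15}b$ classes are done. Then at least $2^{-15}b$ classes have $\|\zeta_c\|\ge1/12$ and are not done. In each of these we choose a direction of norm at most $3$. The derivatives in the next two cases omit the weight $1/b$ and the term $-\kappa^4\ip{v^0}{\hat\pi}$.
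\begin{itemize}
\item If some $\|u_c^j\|<1$, take the least such $j$. Move $u_c^j$ along the unit vector in the direction of $\zeta_c$ if $j=0$, and of $u_c^{j-1}\otimes u_c^{j-1}$ otherwise. The term linking it to that vector contributes at most $-\kappa^2/12$. For $j<H$ the term containing $u_c^{j+1}$ contributes at most zero, and for $j=H$ the terms of $\cN_B$ contribute at most $6H\kappa^3$. The total is at most $-\kappa^3/(2H)$.
\item Otherwise $\|u_c^H\|\ge1$. Move $\pi_c^l$ along $\pi'-\pi_c^l$, as given by Lemma~\ref{lem:trace}(b). By convexity the derivative is at most $-\kappa^3/(2H)$.
\end{itemize}
The combined direction has norm at most $3$. Including the omitted weight and term, its derivative is at most $-2^{-16}\kappa^3/H+6\kappa^4\le-\kappa^4$.

Suppose next that at least $2^{-15}b$ classes are done, so that $\|\hat\pi\|\ge2^{-8}$. Take the least $j$ with $\|v^j\|<1$. Let $e$ be the unit vector in the direction of $\hat\pi$ if $j=0$, and of $v^{j-1}\otimes v^{j-1}$ otherwise. Its entries lie in $[0,\nu_j/2]$. So the positive part $d$ of $2e-v^j$ is a feasible direction for $v^j$, with $\|d\|\le2$ and $\ip de\ge2-\|v^j\|\ge1$. The term linking $v^j$ to that vector contributes at most $-2^{-8}\kappa^4$. The term containing $v^{j+1}$, if any, contributes at most zero because $d\ge0$.

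(b) At most $2^{bP}((b'-1)H)^W$ words are not rich. Their squared entries sum to at most
\[
2^{bP}(2^{-23}b)^W\cdot\tfrac14(2^{22}/b)^W\le\tfrac14.\qedhere
\]
\end{proof}

\subsection{A Problem That Uses Up Its Samples}\label{sec:room}
Fix a smooth nondecreasing $\chi\colon\R\to[0,1]$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$.

\begin{lemma}\label{lem:switch}
Let $\varphi_1,\varphi_2,\dots$ be finitely many smooth $[0,1]$-valued functions of disjoint blocks of variables, with Hessians of norm at most $\Gamma^2$. Define the \emph{switches}
\[
\gamma_t=\varphi_t\cdot\Big(1-\chi\Big(\sum_{t'<t}\varphi_{t'}\Big)\Big).
\]
Their derivatives along any $d$ satisfy $\sum_t|\partial_d^j\gamma_t|\le C(\Gamma\|d\|)^j$ for $j=0,1,2$. At a point where every $\varphi_t\in\{0,1\}$, we have $\gamma_t=1$ for the first $t$ with $\varphi_t=1$, and $\gamma_t=0$ for all other $t$.
\end{lemma}
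\begin{proof}
If $\sum_{t'<t}\varphi_{t'}\ge1$ at a point, then $\gamma_t$ and its derivatives vanish there. The other indices form an initial segment on which $\sum\varphi_t\le2$. Nonnegativity gives $\|\nabla\varphi_t\|^2\le2\Gamma^2\varphi_t$. On this segment we therefore have $\sum|\partial_d\varphi_t|\le2\Gamma\|d\|$ and $\sum|\partial_d^2\varphi_t|\le\Gamma^2\|d\|^2$. The product rule gives the bounds, and the last claim is immediate.
\end{proof}

\noindent{\bf Variables.}
The \emph{stage} of a label is $t(B)=\lfloor|B|/b'\rfloor$. There are at most $CHP$ stages. Given $\rho\ge4$, let $\cK$ be the compact convex set of all $w=(\theta,(p_B,q_B,z_B,X_B)_B)$ with
\begin{gather*}
0\le\theta\le2\rho,\qquad p,q\ge0,\qquad\|p^{(t)}\|\le2\ \text{ for all }t,\qquad\|q\|\le2,\\
z_{B,c}\in\cC^1_{I_c(B)},\qquad\|z_{B,c}\|\le16q_B,\qquad X_B=(u_B,\pi_B,v_B)\in p_B\Omega_B.
\end{gather*}
Here $p^{(t)}=(p_B)_{t(B)=t}$. Let $V$ be the Euclidean space spanned by $\cK$. Informally, $p_B$ activates label $B$, the variables $q_B,z_B$ enter its constraint, $X_B$ records the samples used to satisfy that constraint, and $\theta$ signals completion.

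The space $V$ has a basis of \emph{atoms}: the vectors $a_\omega$ in the blocks of $z$ and $u$, and the coordinate vectors in all other blocks. Atoms have norm at most one, and points of $\cK$ have nonnegative coefficients. Each atom has a \emph{support} in $\Xi$, defined as follows.
\begin{itemize}
\item The atoms of $q_B$, $p_B$ and $\theta$ have supports $\emptyset$, $B$ and $\Xi$, respectively.
\item The atom $a_i$ of $z_{B,c}$ has support $\{(c,i)\}$.
\item An atom of $X_B$ has as support $B$ together with the samples in its index. In a block of class $c$, the letter $i$ stands for the sample $(c,i)$.
\end{itemize}
Let $V_S$ be the span of the atoms with support contained in $S$, and let $\Pi_S$ be the orthogonal projection onto it. This will be the space available to a method that has queried the samples in $S$.

\medskip\noindent{\bf Objective.}
Let $\Theta_t$ be the switches of the functions $\chi(\|p^{(t)}\|)$, taken in \emph{decreasing} order of $t$. Among the entries of all the vectors $v^H_{B'}$, let $o_B$ be the Euclidean norm of those with support $B$. Let $o_*$ be the norm of those whose support has at least $|\Xi|/2$ elements. Define $\cF=\cS+\cN$ by
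\begin{align*}
\cS(w)&=-\sqrt{1+\theta^2}-p_\emptyset-\tfrac12\|p\|^2+\cS^\circ(w),\\
\cS^\circ(w)&=\sum_B\Theta_{t(B)}\Big[\frac\kappa2(p_B-q_B)_+^2-\frac{\kappa^2p_B}{p_B+q_B}\ip{u_B^0}{z_B}\Big]+\sum_Bp_B^2\,\cS_B(X_B/p_B),\\
\cN(w)&=\sum_B\cN_B(X_B)+\frac{\kappa^5}2\Big[\sum_B(o_B-p_B)_+^2+(o_*-\theta)_+^2\Big].
\end{align*}
Terms with a zero denominator are zero. The function $\cN$ is convex.

\medskip\noindent{\bf Constraints.}
For $\xi=(c,i)$, define a linear map on $V$ with one output per label:
\[
(A_\xi w)_B=q_B-\mathbf 1[\xi\notin B]\,\ip{a_i}{z_{B,c}}.
\]
Its rows lie in $V_{\{\xi\}}$. Different rows involve different variables, so $\|A_\xi\|_\op\le\sqrt{1+b}$. This is where the operator norm differs from the Frobenius norm.

The average $A$ of these maps satisfies $(Aw)_B=q_B-\ip{\bar a_B}{z_B}$, where $\bar a_{B,c}=\frac1P\sum_{i\in I_c(B)}a_i$. We have $|I_c|/(P\sqrt2)\le\|\bar a_{B,c}\|\le1$. Since $|B|<bP/2$, Jensen's inequality gives
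\begin{equation}\label{eq:signal}
1/8\le\|\bar a_B\|^2\le1,\qquad\|A\|_\op\le\sqrt2.
\end{equation}

\begin{lemma}\label{lem:inv}
(a) On $\cK$, $\nabla\cS$ is $2$-Lipschitz and $|\partial_{p_B}\cS^\circ|\le p_B/2$.

(b) Let $|S|<|\Xi|/2$ and $w\in\cK$. Then $\Pi_Sw\in\cK$ and $\cN(\Pi_Sw)\le\cN(w)$. If also $w\in V_S$, then $\nabla\cS(w)\in V_S$.
\end{lemma}
\begin{proof}
(a) Consider the two kinds of rational terms where their denominators are positive. The Hessian of $p_B^2\cS_B(X_B/p_B)$ has norm at most $CH\kappa^2$, by the bounds on $\cS_B$ and on the radius of $\Omega_B$. The Hessian of $\frac{p_B}{p_B+q_B}\ip{u_B^0}{z_B}$ has norm at most $C$, since $\|u_B^0\|\le2p_B$ and $\|z_B\|\le16q_B$. Both terms are homogeneous of degree two, and all their variables vanish when the denominator does. So their gradients extend continuously by zero.

Within one stage, the brackets in $\cS^\circ$ sum to a function whose value, gradient and gradient Lipschitz constant are at most $C\kappa$. By Lemma~\ref{lem:switch}, $\nabla\cS^\circ$ is $C\kappa$-Lipschitz, which gives the first claim.

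Setting $(p_B,X_B)=0$ keeps $w$ in $\cK$ and moves it by at most $C\sqrt Hp_B$. At the new point the partial gradient of $\cS^\circ$ in $(p_B,X_B)$ is zero. Hence $|\partial_{p_B}\cS^\circ(w)|\le C\kappa\sqrt Hp_B\le p_B/2$.

(b) Put $I'_c=\{i:(c,i)\in S\setminus B\}$. The map $\Pi_S$ keeps $q$, sets $\theta=0$, and applies $\Pi_{I'_c}$ to $z_{B,c}$. If $B\not\subseteq S$, it sets $(p_B,X_B)=0$. If $B\subseteq S$, it keeps $p_B$, applies $\Pi_{I'_c}$ to each $u^j_{B,c}$, and deletes the entries of $\pi_B$ and $v_B$ that involve samples outside $S$. By $(\ast)$, all constraints defining $\cK$ are preserved.

No $\cN_B$ increases, by Lemma~\ref{lem:trace}(a). The pair $(o_B,p_B)$ is unchanged if $B\subseteq S$. All other such pairs, including $(o_*,\theta)$, become zero. So $\cN$ does not increase.

Finally let $w\in V_S$. Then $\theta=0$, and $(p_B,X_B)=0$ for $B\not\subseteq S$, so the partial gradients in these variables vanish. For such $B$ the partial gradient in $z_B$ vanishes too. For $B\subseteq S$, the partial gradient in a block of $z_B$ or $X_B$ is a linear combination of neighboring blocks, their tensor squares, and contractions of one block with another. These operations involve only samples in $S$.
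\end{proof}

The next lemma shows that every approximate KKT point of $\min\{\cF(w):w\in\cK,\ Aw\le0\}$ has $\theta=2\rho$. In contrast, $\theta=0$ on $V_S$ whenever $|S|<|\Xi|/2$.

\begin{lemma}\label{lem:kkt}
Suppose $w\in\cK$ and $y\ge0$ satisfy
\begin{equation}\label{eq:kkt}
\cF'(w;d)+\ip y{Ad}\ge-\delta\|d\|\quad\text{for all feasible }d.
\end{equation}
Then $\theta=2\rho$ or $\theta\le2\delta$. If in addition $\ip y{Aw}\ge\|(Aw)_+\|-\delta$, then $\theta=2\rho$.
\end{lemma}
\begin{proof}
Note that $Ad=0$ unless $d$ moves $q$ or $z$. Suppose $\theta<2\rho$. Increasing $\theta$ in~\eqref{eq:kkt} gives $\theta/\sqrt{1+\theta^2}+\kappa^5(o_*-\theta)_+\le\delta$. Hence $\theta\le2\delta$ and $o_*\le2\kappa$. We now assume the additional inequality and derive a contradiction.

\emph{Step 1: one stage is live.} Call stage $t$ \emph{full} if $\|p^{(t)}\|=2$. In a stage that is not full, increasing any $p_B$ is feasible, and Lemma~\ref{lem:inv}(a) gives
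\[
\partial_{p_B}\cF\le-\mathbf 1[B=\emptyset]-p_B/2-\kappa^5(o_B-p_B)_+\le-\mathbf 1[B=\emptyset]-\kappa^5\max\{p_B,o_B\}.
\]
So stage $0$ is full. Increasing each $p_B$ in the stages that are not full at rate $\max\{p_B,o_B\}$ gives
\begin{equation}\label{eq:empty}
\sum_{t(B)\text{ not full}}\max\{p_B,o_B\}^2\le(\delta/\kappa^5)^2=\kappa^2.
\end{equation}
Thus every $\chi(\|p^{(t)}\|)$ is $0$ or $1$. So $\Theta_t=1$ for the last full stage and $\Theta_t=0$ for the others. Call the labels of that stage \emph{live}. They satisfy $\sum p_B^2=4$.

\emph{Step 2: most live constraints are nearly satisfied.} Obtain $w^*\in\cK$ from $w$ by replacing $(q_B,z_B)$ with $(p_B,16p_B\bar a_B)$ for live $B$ and with zero otherwise. By~\eqref{eq:signal}, $Aw^*\le0$. The direction $d=w^*-w$ has norm at most $C$, and $\ip y{Ad}\le-\|(Aw)_+\|+\delta$.

Along $d$, the convex term $\frac\kappa2\sum_{\rm live}(p_B-q_B)_+^2$ has derivative at most minus its value, since it vanishes at $w^*$. The only other terms that change are those containing $\ip{u_B^0}{z_B}$ for live $B$. Each has gradient of norm at most $C\kappa^2p_B$ in $(q_B,z_B)$. So~\eqref{eq:kkt} gives
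\[
\frac\kappa2\sum_{B\text{ live}}(p_B-q_B)_+^2+\|(Aw)_+\|\le C\kappa^2.
\]
Call a live label \emph{good} if $p_B>0$, $q_B\ge p_B/2$ and $(Aw)_B\le p_B/4$. By the last display, the other live labels have $\sum p_B^2\le C\kappa$. For a good label,
\[
\|z_B\|\ge\ip{\bar a_B}{z_B}\ge q_B-p_B/4\ge(p_B+q_B)/6.
\]
Hence Lemma~\ref{lem:relay} applies to $X_B/p_B$ with $\zeta=z_B/(p_B+q_B)$.

\emph{Step 3: a later stage is activated.} Let $\mathcal U$ be the set of good labels with $\|v_B^H\|<p_B$. For each $B\in\mathcal U$, move $X_B$ along $p_B$ times the direction from Lemma~\ref{lem:relay}(a). The $\kappa^5$ term of $\cN$ is differentiable in $v$, with partial gradient of norm at most $\kappa^5\|v_B^H\|\le\kappa^5p_B$ in $v_B^H$. The remaining terms that involve $X_B$ equal $p_B^2$ times the function in Lemma~\ref{lem:relay}(a), evaluated at $X_B/p_B$. Therefore~\eqref{eq:kkt} gives
\[
(2^{-8}\kappa^4-3\kappa^5)\sum_{B\in\mathcal U}p_B^2\le3\delta\Big(\sum_{B\in\mathcal U}p_B^2\Big)^{1/2},
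\]
and so $\sum_{\mathcal U}p_B^2\le C\kappa^4$.

The good labels outside $\mathcal U$ thus have $\sum p_B^2\ge3$. By Lemma~\ref{lem:relay}(b), the squared entries of their vectors $v_B^H$ at rich words sum to at least $9/4$. The support of each such entry has at least $|B|+b'$ elements. So it is a label in a later stage, or it has at least $|\Xi|/2$ elements. By~\eqref{eq:empty} and $o_*\le2\kappa$, these squared entries sum to at most $5\kappa^2$, a contradiction.
\end{proof}

\subsection{The Hard Instance}\label{sec:embed}
Fix an integer $R\ge1$ and a real $\beta\ge1$. With a sufficiently large universal constant $C_1$, set
\[
\mu=C_1/\delta,\qquad\rho=C_1\big(\delta^{-1}+H\sqrt P+\sqrt{\beta b}\big).
\]
The variables other than $\theta$ have norm at most $CH\sqrt P$, so $\cK$ lies in the ball of radius $3\rho$.

Let $\Sigma(w)$ be the sum of the coefficients of $w$ in the atom basis. Fix $\lambda\in(0,1]$ with $\lambda\|\nabla\Sigma\|\le\delta/2$. For a linear isometry $U\colon V\to\R^{n_0}$, define the envelope
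\[
F_U(x)=\min_{w\in\cK}\Big\{\cF(w)+\lambda\Sigma(w)+\frac\mu2\|x-Uw\|^2\Big\}.
\]
By Lemma~\ref{lem:inv}(a), $\cF+\|\cdot\|^2$ is convex on $\cK$. So the minimizer $w(x)$ is unique and is a $2$-Lipschitz function of $U^\top x$. The gradient $\nabla F_U(x)=\mu(x-Uw(x))$ is $3\mu$-Lipschitz. The small term $\lambda\Sigma$ makes the invariance in Lemma~\ref{lem:inv}(b) stable under perturbations.

\begin{lemma}\label{lem:dead}
If $|S|<|\Xi|/2$ and $\operatorname{dist}(U^\top x,V_S)\le\lambda/(\mu P)$, then $w(x)\in V_S$.
\end{lemma}
\begin{proof}
Put $\cN^\lambda=\cN+\lambda\Sigma$. By $(\ast)$, each atom $a\notin V_S$ has $\Sigma(\Pi_Sa)\le1-1/P$, and $\|a-\Pi_Sa\|\le1$. Together with Lemma~\ref{lem:inv}(b), this gives
\[
\cN^\lambda(w)\ge\cN^\lambda(\Pi_Sw)+\tfrac\lambda P\|w-\Pi_Sw\|\qquad(w\in\cK).
\]
Let $w_0$ be the minimizer over $\cK\cap V_S$, and put $\zeta=\nabla\cS(w_0)+\mu(w_0-U^\top x)$. By Lemma~\ref{lem:inv}(b), $\|\zeta-\Pi_S\zeta\|\le\lambda/P$. So for every $w\in\cK$,
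\[
\ip\zeta{w-w_0}+\cN^\lambda(w)\ge\ip\zeta{\Pi_Sw-w_0}+\cN^\lambda(\Pi_Sw)\ge\cN^\lambda(w_0).
\]
The last step is the optimality condition over $\cK\cap V_S$. Thus $w_0$ satisfies the optimality condition of the convex problem over $\cK$.
\end{proof}

We combine $R$ copies, called \emph{rooms}, with isometries $U_1,\dots,U_R$. Write $x=(x_1,\dots,x_R)\in(\R^{n_0})^R$ and define
\[
\varrho(a)=\int_0^a\Big(1-\chi\Big(\frac t{12\rho}\Big)\Big)dt,\qquad\tilde x_r=\varrho(\|x_r\|)\frac{x_r}{\|x_r\|}.
\]
The map $x_r\mapsto\tilde x_r$ is the identity for $\|x_r\|\le6\rho$ and always has $\|\tilde x_r\|\le12\rho$. Its first and second derivatives are bounded by $1$ and $C/\rho$.

Let $\theta_r(x)$ be the $\theta$-coordinate of $U_r^\top\tilde x_r$. Let $\gamma_r$ be the switches of $\varphi_r=1-\chi(\theta_r/\rho)$, so that Lemma~\ref{lem:switch} applies with $\Gamma=C/\rho$. They select the first room that is not yet completed.

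Let $D$ give probability $1/(\beta bP)$ to each $\xi\in\Xi$ and the remaining probability to a \emph{blank} sample $0$, with $A_0=0$. The instance has initial point $0$, $h=0$, and
\begin{gather*}
f(y_0,y)=y_0+\|y_+\|,\qquad g_\xi=(F,Y_\xi),\\
F(x)=\sum_r\Big[F_{U_r}(\tilde x_r)+3\mu\rho\big(\|x_r\|-\varrho(\|x_r\|)\big)\Big],\qquad Y_\xi(x)=\beta\sum_r\gamma_r(x)A_\xi U_r^\top\tilde x_r.
\end{gather*}
There are at most $2^{bP-1}$ labels, so $m\le2^{bP}$. The mean of $Y_\xi$ is $Y=\sum_r\gamma_rAU_r^\top\tilde x_r$. The chain rule and Lemma~\ref{lem:switch} show that $\nabla F$ is $C\mu$-Lipschitz and that
\begin{equation}\label{eq:bounds}
\|\nabla F\|\le C\mu\rho\sqrt R,\qquad\|Y'\|_\op\le C,\qquad\|\partial_d^jY_\xi\|\le C\beta\sqrt b\,\rho^{1-j}\|d\|^j\quad(j=0,1,2).
\end{equation}
These constants $C$ do not depend on $C_1$. By polarization, $Y'_\xi$ is $C\beta\sqrt b/\rho$-Lipschitz in operator norm.

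Now $Y_\xi=0$ except with probability $1/\beta$. Also $F_U(0)\le\cF(0)\le0$, $Y(0)=0$, and $\cF\ge-C(\rho+HP)$ on $\cK$. So the instance satisfies Assumption~\ref{ass:ms} with
\begin{equation}\label{eq:consts}
l_f=\sqrt2,\qquad L=C\mu,\qquad\sigma=C\sqrt{\beta b},\qquad\Delta_\Phi=CR(\rho+HP).
\end{equation}
If $\beta\le2$, it satisfies Assumption~\ref{ass:unif} as well.

\begin{lemma}\label{lem:stat}
There is a universal $c_1>0$ such that, if $M\ge1$ and $\|\cG_M(x)\|\le c_1\delta$, then $\theta_r(x)\ge\rho$ for every $r$.
\end{lemma}
\begin{proof}
Write $\cG=\cG_M(x)$ and $\widehat Y=Y(x)-Y'(x)\cG/M$. Optimality in~\eqref{eq:step} gives a vector $y\ge0$ with
\[
\|y\|\le1,\qquad\cG=\nabla F(x)+Y'(x)^\top y,\qquad\ip y{\widehat Y}=\|\widehat Y_+\|.
\]
In particular $\|\nabla F(x)\|\le C$. If $\|x_r\|\ge6\rho$, the radial derivative of $F$ in block $r$ is at least $\varrho'\mu(\varrho-3\rho)+3\mu\rho(1-\varrho')\ge3\mu\rho$, which is impossible. So $\tilde x_r=x_r$ near $x$ for every $r$.

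Let $w_r$ be the minimizer defining $F_{U_r}(x_r)$. Then $\|U_r^\top x_r-w_r\|\le C/\mu$. Since $\|Aw\|\le34$ on $\cK$, we get $\|AU_r^\top x_r\|\le C$. The derivatives of the switches therefore contribute at most $C/\rho$ to $Y'(x)^\top y$, and
\[
\|U_r^\top\nabla F_{U_r}(x_r)+\gamma_rA^\top y\|\le c_1\delta+C/\rho\le\delta/2.
\]
Optimality of $w_r$ says that $\cF'(w_r;d)+\lambda\Sigma(d)\ge\ip{U_r^\top\nabla F_{U_r}(x_r)}d$ for all feasible $d$. So $(w_r,\gamma_ry)$ satisfies~\eqref{eq:kkt}.

By Lemma~\ref{lem:kkt}, each $\theta_r(x)$ is within $1$ of either $0$ or $2\rho$. Hence every $\varphi_r\in\{0,1\}$. Suppose some $\varphi_r=1$, and take the first such $r$. Then $\gamma_r=1$ and $Y(x)=AU_r^\top x_r$, so
\[
\|\widehat Y-Aw_r\|\le Cc_1\delta+C/\mu\le\delta/2.
\]
Thus $\ip y{Aw_r}\ge\|(Aw_r)_+\|-\delta$. By Lemma~\ref{lem:kkt}, the $\theta$-coordinate of $w_r$ is $2\rho$, which contradicts $\varphi_r=1$.
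\end{proof}

\subsection{Proofs of the Lower Bounds}\label{sec:final}
\begin{lemma}\label{lem:hide}
Fix $K$, and let $U_1,\dots,U_R$ be independent uniformly random isometries. If $n_0$ is large enough, the following holds for every method that makes at most $K$ queries in total, in either model. With probability at least $11/12$, the method either makes at least $RbP/2$ Jacobian queries to nonblank samples or outputs a point with $\theta_R(x)<\rho$.
\end{lemma}
\begin{proof}
Treat the output as a last value query. Condition on the method's random seed and, in the sampling model, on the sequence of draws. View $V$ as a subspace of $\R^{n_0}$ and $U_r$ as the restriction of a Haar orthogonal matrix $O_r$.

We simulate the oracle. The simulator keeps sets $S_r\subseteq\Xi$, initially empty, and always knows $O_r$ on $V_{S_r}$. For each query point it reads $O_r^\top\tilde x_r$ for all $r$. Call the point \emph{tame} if
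\[
\operatorname{dist}(U_r^\top\tilde x_r,V_{S_r})\le\lambda/(\mu P)\quad\text{for all }r,
\]
where the sets $S_r$ are those before the query. The simulator stops at the first point that is not tame. Otherwise let $r^*$ be the first room with $S_{r^*}\ne\Xi$. If there is none, the whole instance is known. On a Jacobian query to a nonblank $\xi$, the simulator adds $\xi$ to $S_{r^*}$, and replaces $S_{r^*}$ by $\Xi$ once it has at least $|\Xi|/2$ elements.

\emph{At tame points, the readings determine the true answer.} Values depend only on $\|x_r\|$ and $U_r^\top\tilde x_r$. By Lemma~\ref{lem:dead}, $\nabla F$ requires $U_r$ only on $V_{S_r}$. Tameness gives $|\theta_{r^*}(x)|\le1$, so $\varphi_{r^*}=1$ near $x$. Hence near $x$ the switches $\gamma_r$ vanish for $r>r^*$, and the remaining switches depend only on the fully known rooms $r<r^*$. Finally, the rows of $A_\xi$ lie in the updated space $V_{S_{r^*}}$, so $A_\xi U_{r^*}^\top$ is known. This determines $Y'_\xi(x)$.

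\emph{With high probability, all points are tame.} Fix $r$, and let $Z$ be the span of $O_rV_{S_r}$ and all earlier points $\tilde x_r$. Its dimension is at most $k_0=2K+1+\dim V$. Given the readings so far, $O_r^\top$ is known on $Z$. By invariance of Haar measure, it is a uniformly random isometry from $Z^\perp$ onto $(O_r^\top Z)^\perp$. When a new $\tilde x_r$ lies outside $Z$, let $e$ be its normalized component in $Z^\perp$. Then
\[
\E\|U_r^\top e\|^2\le\dim V/(n_0-k_0).
\]
These vectors $e$ are orthonormal and there are at most $k_0$ of them. Let $\mathcal E_r$ be their span and put $\varepsilon'=\lambda/(24\rho\mu P)$. For large $n_0$, Markov's inequality shows that with probability at least $11/12$,
\[
\|U_r^\top e\|\le\varepsilon'\|e\|\quad\text{for all }r\text{ and all }e\in\mathcal E_r.
\]
By construction, each query point has $\tilde x_r=U_rv+e$ with $v\in V_{S_r}$ and $e\in\mathcal E_r$. On the event above, $\|\tilde x_r\|^2\ge\|v\|^2+\|e\|^2-2\varepsilon'\|v\|\|e\|$, so $\|e\|\le2\|\tilde x_r\|\le24\rho$. Hence the point is tame.

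Each room needs at least $bP/2$ nonblank Jacobian queries before $S_r=\Xi$. After fewer than $RbP/2$ of them, $S_R\ne\Xi$, and a tame output has $|\theta_R(x)|\le1<\rho$.
\end{proof}

\begin{proposition}\label{prop:hard}
There is a universal $C_2$ with the following property. Let $l_f,L,\sigma,\Delta_\Phi,\epsilon$ and a total query budget be given, and suppose
\[
\Lambda\ge\log^{C_2}(3bP),\qquad s\ge\Lambda\sqrt{\beta b},\qquad T\ge\Lambda R\big(P+\sqrt{\beta b}\big).
\]
Then there is a random instance with $h=0$ and $m\le2^{bP}$ that satisfies Assumption~\ref{ass:ms}, and also Assumption~\ref{ass:unif} if $\beta\le2$. For any method within the budget, the probability of outputting an $\epsilon$-stationary point after fewer than $RbP/2$ nonblank Jacobian queries is at most $1/12$. Moreover,
\begin{equation}\label{eq:extra}
\|g'_\xi\|_\op\le\frac{\Lambda\beta\sqrt{R(b+P)\epsilon}}{l_f},\qquad\|g_\xi-g\|\le\frac{\Lambda\beta^2(b+P)\epsilon}{l_f^2L}.
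\end{equation}
\end{proposition}
\begin{proof}
Lemmas~\ref{lem:stat} and~\ref{lem:hide} give the probability bound for the constants~\eqref{eq:consts} and the accuracy $(c_1\delta)^2$. For these values, the parameters $s$ and $T$ are at most $CH^6\sqrt{\beta b}$ and $CH^{24}R(P+\sqrt{\beta b})$, and $H\le C\log(3bP)$. The bounds~\eqref{eq:extra} follow from~\eqref{eq:bounds}.

Since $f$ is positively homogeneous, we may rescale $f$, $g$ and $x$ by positive factors to reach any prescribed $l_f$, $L$ and $\epsilon$. This leaves $s$, $T$, $M/(l_fL)$ and the inequalities~\eqref{eq:extra} unchanged.
\end{proof}

By~\eqref{eq:extra}, $\sigma_g$ is bounded independently of $n$. So a method's budget of value queries is fixed before $n_0$ is chosen.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:free}]
Take
\[
\Lambda=\log^{C_2}(3Q^{3/2}),\qquad b=\lfloor Q/(9\Lambda^2)\rfloor,\qquad P=\lfloor\sqrt b\rfloor,\qquad R=\lfloor T/\sqrt Q\rfloor.
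\]
The integers $b,P,R$ are positive, and $bP\le Q^{3/2}$. For expectations take $\beta=1$. For finite averages we have $bP\le N$. Repeat each sample $\lfloor N/(bP)\rfloor$ times and make the remaining summands blank, which gives $\beta<2$.

In both cases $\Lambda(P+\sqrt{\beta b})\le\sqrt Q\le s$, so Proposition~\ref{prop:hard} applies. Any successful method needs at least $RbP/2\ge TQ/(C\Lambda^3)$ Jacobian queries.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:fixed}]
Take
\[
\Lambda=\log^{C_2}(3\ell),\quad b=1,\quad P=\max\{1,\lfloor\ell/(2\Lambda)\rfloor\},\quad\beta=\frac{s^2}{4\Lambda^2},\quad R=\lfloor T/s\rfloor.
\]
Since $\ell\le s$ and $s\ge C$, we have $2\Lambda\le s$. So $\beta\ge1$ and $\Lambda(P+\sqrt\beta)\le s$, and Proposition~\ref{prop:hard} applies. As $2^P\le m$, we may pad the range with zero coordinates.

Each draw is nonblank with probability $1/\beta$. By Markov's inequality, at most $\beta RP/8$ draws contain $RP/2$ or more nonblank samples with probability at most $1/4$. A method with this budget therefore succeeds with probability at most $1/4+1/12<2/3$. Finally, $\beta RP/8\ge Ts\ell/(C\Lambda^3)$.
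\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unit}]
Here $s^2=T=1/\epsilon$. Apply Proposition~\ref{prop:hard} with $R=\beta=1$, $\Lambda=\log^{C_2}(3/\epsilon^2)$ and $b=P=\lfloor1/(2\Lambda^2\epsilon)\rfloor$. Both right-hand sides in~\eqref{eq:extra} are at most one, and $bP/2\ge\epsilon^{-2}/(C\Lambda^4)$.
\end{proof}

\end{document}
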